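# A Short Proof of Injectivity in Phase Retrieval for Finitely-Supported Complex Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider complex measures with at most $s$ atoms in $[0,\Lambda]$, observed through Fourier intensities at the vertices of a graph on $n$ points of $[-\Omega,\Omega]$ and through two interference intensities on each edge. Abouserie and Bodmann showed that, for $\Lambda\Omega<s$, a sufficiently large Ramanujan graph of degree $d\ge3$ determines such a measure within this class, up to a unimodular factor. We give a short, self-contained proof of their theorem. A single count of edges shows that two signals with the same data agree, after one rotation, at all but a few vertices. A classical count of roots, which we prove in full, then shows that they agree everywhere. The argument applies to any connected regular graph whose normalized spectral gap $\lambda_1$ satisfies $n>2s-1+b+(s-1+b)/\lambda_1$, where $b=\lfloor2\Lambda\Omega\rfloor$. Under the original hypotheses, this threshold is less than half the original one.

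## 1 Introduction

### 1.1 Background

Phase retrieval asks whether a signal can be identified from the magnitudes of linear measurements. Fix $\Lambda,\Omega>0$ and an integer $s\ge1$. Our signals and their Fourier transforms are

$$
S_{[0,\Lambda],s}=\Big\{\mu=\sum_{j=1}^s c_j\delta_{t_j}: c\in\mathbb C^s,\ 0\le t_1<\dots<t_s\le\Lambda\Big\},
\qquad
\widehat\mu(\omega)=\sum_{j=1}^s c_je^{-2\pi it_j\omega}.
$$

Magnitudes cannot distinguish $\mu$ from $\zeta\mu$ when $\zeta$ lies on the unit circle $\mathbb T$. We say that a measurement is *injective on $S_{[0,\Lambda],s}/\mathbb T$* if this is the only ambiguity among members of $S_{[0,\Lambda],s}$.

Methods that first recover the autocorrelation of $\mu$, such as that of Beinert and Plonka [4], use on the order of $s^2$ samples. Abouserie and Bodmann [1, 5] reached a number linear in $s$ by adopting the graph design of Alexeev, Bandeira, Fickus and Mixon [2]. Let $\Gamma=(V,E)$ be a $d$-regular graph whose vertices are $n$ distinct points of $[-\Omega,\Omega]$. For a complex function $f$ on $V$, let $\mathcal M_\Gamma(f)$ be the list of values

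$$
|f(v)|^2\quad(v\in V),\qquad |f(u)-f(v)|^2,\ \ |f(u)-if(v)|^2\quad(\{u,v\}\in E,\ u<v).
$$

There are at most $(d+1)n$ of them. The main theorem of [1] asserts that $\mu\mapsto\mathcal M_\Gamma(\widehat\mu)$ is injective on $S_{[0,\Lambda],s}/\mathbb T$ when $\Lambda\Omega<s$, $d\ge3$, $\Gamma$ is Ramanujan, and

$$
n\ \ge\ \frac{6\big(1+6/\ln(s/(\Lambda\Omega))\big)\,s}{1-2\sqrt{d-1}/d}. \tag{1.1}
$$

The range $\Lambda\Omega<s$ is the one in the abstract of [1]. The numbered statements [1, Theorem 2.2.7] and [5, Theorem 3.11] assume $2\Lambda\Omega<1$. We treat the larger range.

The only earlier proof we know is the one in [1, 5]. It bounds the number of roots of $\widehat\mu$ by quoting a theorem of Tijdeman [13] on general exponential polynomials. It then passes from the spectral gap to the Cheeger constant. An argument that merges small components [9] shows that a large connected component survives the deletion of the roots. Finally, the phase is propagated along paths in that component. The present proof differs as follows.

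(1) **One edge count.** We group the vertices by the ratio of two signals with the same data, and count the edges that leave these groups (Lemma 2.2.1). This replaces the Cheeger constant, the large-component lemma and the propagation along paths.

(2) **An elementary root count.** Tijdeman's theorem allows complex exponents, whereas the $t_j$ are real. In this case a sharper, classical bound follows from Rolle's theorem and the argument principle. We include its proof (Lemma 2.1.1), so no estimate is imported.

(3) **A weaker hypothesis.** The resulting condition applies to every connected regular graph and every value of $\Lambda\Omega$ (Theorem 2.2.2). For Ramanujan graphs with $d\geq 3$ and $\Lambda\Omega<s$, half the bound (1.1) suffices (Corollary 2.2.3).

The ingredients are known. The root bound and its proof are classical; see Langer [10] and Pólya and Szegő [12, Part III, Problem 206.2]. The inequality in Lemma 1.3.1 is due to Alon and Milman [3], and the same computation appears in [1, Lemma 1.3.18]. Polarization is used as in [2, 6]. Phase factors between two competing signals are compared along edges in [7, Proposition 2.6]. Comparing a labeling of an expander with its most frequent label is a familiar device, used for example in the degree reduction step of [8]. Our contribution is to combine these ideas in Lemma 2.2.1 and to obtain from it a shorter proof with a smaller threshold.

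### 1.2 Outline of the paper

Section 1.3 proves the one fact about graphs that we need. Section 2.1 counts roots, and Section 2.2 proves injectivity. Section 3 contains closing remarks.

### 1.3 Preliminaries

Throughout, $\Gamma=(V,E)$ is connected and $d$-regular, with $n\ge2$ vertices and adjacency matrix $A$. Loops and multiple edges are allowed, with regularity meaning that each row of $A$ sums to $d$. For the standard inner product on $\mathbb C^V$, the normalized Laplacian $L=I-A/d$ satisfies

$$
\langle L\varphi,\varphi\rangle=\frac1d\sum_{\{u,v\}\in E}|\varphi(u)-\varphi(v)|^2 .
$$

Its kernel therefore consists of the constants. The *spectral gap* $\lambda_1>0$ is its smallest non-zero eigenvalue.

The graph is *Ramanujan* if all eigenvalues of $A$ other than $\pm d$ have modulus at most $2\sqrt{d-1}$. We use only the consequence $\lambda_1\ge1-2\sqrt{d-1}/d$, which serves as the definition in [5].

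**Lemma 1.3.1.** *For $W\subseteq V$, the set $\mathcal E(W)$ of edges between $W$ and $V\setminus W$ satisfies*

$$
|\mathcal E(W)|\ \ge\ \frac{d\lambda_1}{n}\,|W|\,(n-|W|).
$$

*Proof.* The function $\varphi=\mathbf 1_W-|W|/n$ is orthogonal to the constants, so $\langle L\varphi,\varphi\rangle\ge\lambda_1\|\varphi\|^2$. Here $\langle L\varphi,\varphi\rangle=|\mathcal E(W)|/d$ and $\|\varphi\|^2=|W|(n-|W|)/n$. □

## 2 Injectivity

### 2.1 The number of roots of an exponential sum

A measure whose transform vanishes on $V$ has the same data as the zero measure. Some bound on the number of roots is therefore unavoidable.

**Lemma 2.1.1** (classical; see [10, 12])**.** *If $\mu\in S_{[0,\Lambda],s}$ is non-zero, then $\widehat\mu$ has at most $s-1+2\Lambda\Omega$ roots in $[-\Omega,\Omega]$.*

*Proof.* First, a sum $h(y)=\sum_{j=1}^s\beta_je^{\alpha_jy}$ with real $\alpha_j,\beta_j$ and $s$ distinct real roots vanishes identically. This is clear for $s=1$. For $s>1$, the derivative of $e^{-\alpha_sy}h(y)$ is such a sum with $s-1$ terms, and it has $s-1$ roots by Rolle's theorem. It vanishes by induction, so $e^{-\alpha_sy}h(y)$ is constant, and hence zero.

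Now discard the zero terms of $\mu$, decreasing $s$ if necessary, and consider the entire function

$$
f(z)=\sum_{j=1}^s c_je^{-2\pi it_jz},\qquad z=x+iy .
$$

The $j$-th term has modulus $|c_j|e^{2\pi t_jy}$. Thus the last term dominates as $y\to+\infty$ and the first as $y\to-\infty$. It follows that $f\ne0$ for large $|y|$, and that $f'/f$ tends to $-2\pi it_s$ and $-2\pi it_1$ respectively, uniformly in $x$.

Choose $a>\Omega$ such that $f$ has no root on the lines $x=\pm a$. This excludes only countably many $a$. For large $R$, we follow the argument of $f$ counterclockwise around the rectangle $|x|\le a$, $|y|\le R$.

By the limits of $f'/f$, the total contribution of the horizontal sides tends to $4\pi a(t_s-t_1)\le4\pi a\Lambda$ as $R\to\infty$.

Each vertical side contributes at most $\pi(s-1)$. Indeed, let $\theta(y)$ be a continuous argument of $f$ on that side, with initial value $\theta_0$. Then

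$$
h(y)=\operatorname{Im}\big(e^{-i\theta_0}f(\pm a+iy)\big)=|f(\pm a+iy)|\,\sin(\theta(y)-\theta_0)
$$

is a real combination of the $s$ functions $e^{2\pi t_jy}$. If $\theta$ increased by more than $\pi(s-1)$, then $\theta-\theta_0$ would take the values $0,\pi,\dots,(s-1)\pi$. So $h$ would have $s$ roots and vanish identically. This would make $\theta$ constant, a contradiction.

By the argument principle, the number $N$ of roots in $[-\Omega,\Omega]$ satisfies $2\pi N\le2\pi(s-1)+4\pi a\Lambda$. Let $a$ decrease to $\Omega$. □

### 2.2 A sufficient condition for injectivity

The next lemma holds for arbitrary functions on the graph. It says that each vanishing sample costs at most $1/\lambda_1$ vertices of agreement.

**Lemma 2.2.1.** *Suppose that $f,g:V\to\mathbb C$ satisfy $\mathcal M_\Gamma(f)=\mathcal M_\Gamma(g)$, and that $f$ vanishes at exactly $k$ vertices. Then there is $\zeta\in\mathbb T$ such that $g$ and $\zeta f$ differ at no more than $k/\lambda_1$ vertices.*

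*Proof.* Since $|f|=|g|$, the two functions have the same zero set $Z$, and the non-empty sets among

$$
W_\zeta=\{v\in V\setminus Z: g(v)=\zeta f(v)\},\qquad\zeta\in\mathbb T,
$$

partition $V\setminus Z$. The identities

$$
|p-q|^2=|p|^2+|q|^2-2\operatorname{Re}(p\bar q),\qquad |p-iq|^2=|p|^2+|q|^2-2\operatorname{Im}(p\bar q)
$$

show that $f(u)\overline{f(v)}=g(u)\overline{g(v)}$ on every edge. If $u\in W_\zeta$, cancelling $f(u)\neq0$ gives $g(v)=\zeta f(v)$. Hence every edge leaving $W_\zeta$ ends in $Z$. The sets $\mathcal E(W_\zeta)$ are therefore disjoint, and together they contain at most $dk$ edges.

Let $r$ be the minimum, over $\zeta\in\mathbb T$, of the number of vertices where $g\ne\zeta f$. These are the vertices outside $Z\cup W_\zeta$. Thus $r\le n-k$, and $n-|W_\zeta|\ge k+r$ for every $\zeta$. Summing Lemma 1.3.1 over the partition gives

$$
k\ \ge\ \frac1d\sum_\zeta|\mathcal E(W_\zeta)|\ \ge\ \frac{\lambda_1}{n}\sum_\zeta|W_\zeta|\,(k+r)\ =\ \frac{\lambda_1}{n}(n-k)(k+r)\ \ge\ \lambda_1r,
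$$

where the last step uses $(n-k)(k+r)=nr+k(n-k-r)$. □

Injectivity follows by counting roots twice, once for the signal and once for a difference of signals.

**Theorem 2.2.2.** *Let $\Lambda,\Omega>0$, $s\ge1$ and $b=\lfloor2\Lambda\Omega\rfloor$. Let $\Gamma$ be a connected regular graph on $n\ge2$ distinct points of $[-\Omega,\Omega]$, with spectral gap $\lambda_1$. If*

$$
n\ >\ 2s-1+b+\frac{s-1+b}{\lambda_1}, \tag{2.1}
$$

*then $\mu\mapsto\mathcal M_\Gamma(\widehat\mu)$ is injective on $S_{[0,\Lambda],s}/\mathbb T$.*

*Proof.* Let $\mu,\nu\in S_{[0,\Lambda],s}$ have the same data. If both are zero there is nothing to prove, so assume by symmetry that $\mu\ne0$. By Lemma 2.1.1, $\widehat\mu$ vanishes at no more than $s-1+b$ vertices. By Lemma 2.2.1 and (2.1), there is $\zeta\in\mathbb T$ such that $\widehat\nu-\zeta\widehat\mu$ vanishes at more than $2s-1+b$ vertices. Since $\nu-\zeta\mu\in S_{[0,\Lambda],2s}$, Lemma 2.1.1 forces $\nu=\zeta\mu$. □

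The theorem of Abouserie and Bodmann is a special case.

**Corollary 2.2.3.** *Let $\Lambda\Omega<s$ and $d\ge3$. Let $\Gamma$ be a $d$-regular Ramanujan graph on $n$ distinct points of $[-\Omega,\Omega]$, where $n$ satisfies (1.1). Then the at most $(d+1)n$ intensities $\mathcal M_\Gamma(\widehat\mu)$ give a measurement that is injective on $S_{[0,\Lambda],s}/\mathbb T$. This remains true if the right side of (1.1) is halved.*

*Proof.* Put $\gamma=1-2\sqrt{d-1}/d$ and $\ell=\ln(s/(\Lambda\Omega))$. Then $0<\gamma<1$, $\lambda_1\ge\gamma$ and $0<\ell<s/(\Lambda\Omega)$. The right side of (2.1) is therefore less than

$$
\frac{3s+4\Lambda\Omega}{\gamma}\ <\ \frac{(3+4/\ell)\,s}{\gamma}\ <\ \frac12\cdot\frac{6(1+6/\ell)\,s}{\gamma}. \qquad\square
$$

For example, if $d=5$ and $2\Lambda\Omega<1$, then Theorem 2.2.2 applies to every Ramanujan graph with $n\ge7s-5$ vertices, whereas (1.1) requires $n>30s$.

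**Remark.** In the range $2\Lambda\Omega<1$ of [1, Theorem 2.2.7], the sufficiency of (1.1) can be proved without complex analysis, by a classical form of Rolle's theorem [11]. The real and imaginary parts of $e^{\pi i\Lambda x}\widehat\mu(x)$ have the form

$$
h(x)=\sum_{j=1}^s(p_j\cos\alpha_jx+q_j\sin\alpha_jx),\qquad|\alpha_j|\,\Omega\le\pi\Lambda\Omega<\pi/2 .
$$

Such an $h$ with $2s$ roots in $[-\Omega,\Omega]$ vanishes on that interval. We argue by induction, the case $s=0$ being trivial. The function $w(x)=\cos\alpha_sx$ is positive on the interval, and

$$
\big(w^2(h/w)'\big)'=w\,(h''+\alpha_s^2h).
$$

The sum $h''+\alpha_s^2h$ has the same form with $s-1$ terms, and it has $2s-2$ roots by Rolle's theorem. It therefore vanishes. So $w^2(h/w)'$ is a constant with a root, hence zero, and the same then holds for $h/w$.

Consequently $\widehat\mu$ has at most $2s-1$ roots in $[-\Omega,\Omega]$ when $\mu\ne0$. With this bound, the proof of Theorem 2.2.2 needs $n>4s-1+(2s-1)/\lambda_1$. For a Ramanujan graph with $d\ge 3$, this follows from $n\ge6s/\gamma$, and hence from (1.1).

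## 3 Conclusion and future work

We have derived the injectivity theorem of [1, 5], with a smaller threshold, from a count of roots and a count of edges. The edge count does not involve the Fourier transform. It applies equally to other signal classes in which one can bound the number of vanishing samples of a non-zero signal and of a non-zero difference $\nu-\zeta\mu$.

Our results concern uniqueness from exact data. They do not address the reconstruction algorithms or noise estimates of [1], and we do not claim that (2.1) is optimal. A natural next step is a version of Lemma 2.2.1 for noisy data, with small samples in the role of vanishing ones.

## Bibliography

[1] Abouserie, A. *Phase Retrieval for Finitely-Supported Complex Measures via the Fourier Transform.* PhD thesis, University of Houston, 2022.

[2] Alexeev, B., Bandeira, A. S., Fickus, M., and Mixon, D. G. Phase retrieval with polarization. *SIAM Journal on Imaging Sciences 7*, 1 (2014), 35–66.

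[3] Alon, N., and Milman, V. D. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *Journal of Combinatorial Theory, Series B 38*, 1 (1985), 73–88.

[4] Beinert, R., and Plonka, G. Sparse phase retrieval of structured signals by Prony's method. *PAMM 17*, 1 (2017), 829–830.

[5] Bodmann, B. G., and Abouserie, A. Spikes, roots, and modulations: Phase retrieval for finitely-supported complex measures (2022), arXiv:2204.00190.

[6] Bodmann, B. G., and Hammen, N. Algorithms and error bounds for noisy phase retrieval with low-redundancy frames. *Applied and Computational Harmonic Analysis 43*, 3 (2017), 482–503.

[7] Cheng, C., Daubechies, I., Dym, N., and Lu, J. Stable phase retrieval from locally stable and conditionally connected measurements (2020), arXiv:2006.11709.

[8] Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM 54*, 3 (2007), Article 12.

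[9] Harsha, P., and Barth, A. CS369E: Expanders in computer science, Lecture 5: Derandomization (Part II). Lecture notes, 2005.

[10] Langer, R. E. On the zeros of exponential sums and integrals. *Bulletin of the American Mathematical Society 37*, 4 (1931), 213–239.

[11] Pólya, G. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society 24* (1922), 312–324.

[12] Pólya, G., and Szegő, G. *Problems and Theorems in Analysis I.* Springer, 1972.

[13] Tijdeman, R. On the number of zeros of general exponential polynomials. *Indagationes Mathematicae (Proceedings) 74* (1971), 1–7.
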